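# A general transfer of quadratic risk bounds from independent to exponentially α-mixing data in models with bounded likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider any statistical model whose densities are bounded above and away from zero and form a totally bounded subset of $\mathbb L^1$. Let the parameter be bounded, with values in a Hilbert space, and let the loss be the squared norm. We prove that every risk function attained with $m$ independent observations is also attained, up to an additive $O(m^{-2})$, with $O(m\ln^3m)$ observations of an exponentially $\alpha$-mixing process with known mixing constants. No smoothness, convexity, linearity, entropy rate or joint density is required. Exponential decay cannot be relaxed to stretched exponential decay: if $\alpha_k\le\gamma e^{-\kappa k^b}$ with $b<1$, the worst-case effective sample size is $n^b$ up to logarithms, whereas $\beta$-mixing at the same rate costs only logarithms. We give applications to linear inverse problems with a bounded density and an arbitrary kernel, and to nonlinear problems with Gaussian noise.

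**AMS 2000 subject classifications:** Primary 62G05, 62C20; secondary 62B15, 60G10.

**Keywords and phrases:** Strong mixing, comparison of experiments, minimax risk, inverse problems, Poissonization.

## 1. Introduction

Many nonparametric rates of convergence survive when independence is replaced by weak dependence. Under $\beta$-mixing there is a general reason. By the coupling of Berbee (1979), a sparse subsample is close in total variation to an independent one, so under exponential decay every i.i.d. result transfers at a logarithmic cost. Finer results can be found in, e.g., Tribouley and Viennet (1998) and Asin and Johannes (2016).

This argument is not available under $\alpha$-mixing. The coupling of Bradley (1983) requires a discretization of the observations, and its error grows with the number of cells. The theory has therefore developed one estimator at a time. See, e.g., Comte et al. (2008), Ammous et al. (2023) and Lovas and Tukora (2026). The closest work to ours is Chesneau (2013), which treats a general setting. It shows that wavelet hard thresholding keeps its i.i.d. rate under exponential $\alpha$-mixing, provided that the wavelet coefficients are expectations of known functions satisfying size, variance and covariance bounds. Results of this kind start from an explicit estimator built on empirical averages. Averages are known to be rate optimal for real linear functionals on convex classes (see Polyanskiy and Wu (2019)), but in an arbitrary model no explicit optimal estimator is at hand.

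We address the question behind these results: is every performance attainable with independent data also attainable with exponentially $\alpha$-mixing data? For the mean integrated squared error (MISE), and more generally for squared Hilbert norms and bounded parameters, we obtain the following answers.

- It is, at the cost of a factor $\ln^3n$ in the sample size and a negligible additive term, in every totally bounded model with densities bounded above and away from zero (Theorem 3.1). The comparison holds at each parameter value, so adaptation properties and oracle inequalities transfer too.
- In this class of models, decay of order $e^{-\kappa k^b}$ gives the effective sample size $n^b$ up to logarithms, and the exponent $b$ is optimal (Theorems 3.1 and 3.2).
- If the bounds on the densities are dropped, no comparison uniform in the model is possible (Proposition 3.1).

To our knowledge, no transfer theorem for arbitrary estimators on arbitrary sample spaces was previously available under $\alpha$-mixing.

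The proof uses no coupling with independent data. Strong mixing controls expectations of products of functions of single observations, so we need an estimator whose loss is a combination of such products with moderate coefficients. We pass from the i.i.d. model to a Gaussian shift model, replace the estimator there by a posterior mean, and estimate the expectation of this posterior mean from a sample of Poisson size. The derivatives of a posterior mean have the required product structure, with bounds free of the dimension.

Several ingredients are borrowed. The Cantor-type sampling times follow an idea of Merlevède et al. (2009). Unbiased estimation through orthogonal expansions is classical; see Hoeffding (1948), Ibragimov et al. (1986) and, for Poisson expansions, Last and Penrose (2011). Kunisky (2021) compares observation models through such expansions, and Nussbaum (1996) proves a much stronger relation between sampling and Gaussian noise under smoothness assumptions. Dimension-free bounds on derivatives of Gibbs averages are used in Chatterjee (2005).

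Section 2 fixes the notation. Section 3 contains the estimator and the main results, and Section 4 the applications. All proofs are in Section 5.

## 2. Mixing coefficients and a product norm

### 2.1. Mixing coefficients

For a strictly stationary process $(V_t)_{t\in\mathbb Z}$ and $k\ge1$, let
$$\alpha_k=\sup\{|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|:\ A\in\sigma(V_t,t\le0),\ A'\in\sigma(V_t,t\ge k)\}.$$
We fix $\gamma\ge1$, $\kappa>0$ and $b\in(0,1]$, and consider the condition
$$\alpha_k\le\gamma e^{-\kappa k^b},\qquad k\ge1.\tag{2.1}$$
The case $b=1$ is the one in Chesneau (2013). We write $\rho(X,Y)$ for the maximal correlation between square integrable functions of $X$ and of $Y$. It dominates the corresponding $\alpha$-coefficient.

### 2.2. A product norm

Let $\mathcal V$ be a finite set and let $h$ map $\mathcal V^j$ into a Hilbert space. We denote by $\|h\|_*$ the infimum of $\sum_l\|a_l\|$ over all finite representations
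$$h(v_1,\dots,v_j)=\sum_la_l\prod_{i=1}^jg_{l,i}(v_i),\qquad g_{l,i}:\mathcal V\to[-1,1].$$
This is a norm, and $\|\langle h,h'\rangle\|_*\le\|h\|_*\|h'\|_*$. It does not increase when a variable is integrated against a probability measure, or when an unused variable is added.

## 3. Statistical framework, estimator and results

### 3.1. Statistical framework

Let $(\mathcal V,\mu)$ be any probability space, $\Theta$ any set and $\mathcal H$ a separable Hilbert space. To each $\theta\in\Theta$ correspond a law $P_\theta=p_\theta\mu$ and a target $f_\theta\in\mathcal H$ with $\|f_\theta\|\le M$. The choice $\mathcal H=\mathbb L^2([0,1])$ gives the MISE. The choice $\mathcal H=\mathbb R$ covers nonlinear functionals and, with $f_\theta\in\{0,1\}$, composite tests. We use two assumptions.

**(A1)** There is $B\ge1$ such that $B^{-1}\le p_\theta\le B$ for all $\theta$.

**(A2)** The set $\{p_\theta:\theta\in\Theta\}$ is totally bounded in $\mathbb L^1(\mu)$.

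Assumption (A2) is purely qualitative: covering numbers appear in none of our bounds.

Let $\mathcal Q_b(\theta)$ be the set of laws of strictly stationary processes with marginal $P_\theta$ that satisfy (2.1). For an estimator $\hat f:\mathcal V^m\to\mathcal H$, put
$$r_m(\hat f,\theta)=\int\|\hat f-f_\theta\|^2\,dP_\theta^{\otimes m}.$$
The minimax risks for independent and for mixing data are
$$R_m=\inf_{\hat f}\sup_\theta r_m(\hat f,\theta),\qquad R_n^{(b)}=\inf_{\tilde f}\sup_\theta\sup_{Q\in\mathcal Q_b(\theta)}\mathbb E_Q\|\tilde f(V_1,\dots,V_n)-f_\theta\|^2.$$

### 3.2. Estimator

We describe the construction when $M=1$, $\mathcal V$ is finite, $\mu$ has full support and a finitely supported prior $\pi$ on $\Theta$ is given. The general case follows by approximation and the minimax theorem.

Given an integer $m\ge1$ and $\delta\in[e^{-m},1]$, set
$$\sigma^2=\frac1{Bm},\quad\lambda=2B^2m,\quad r=\Big\lceil\ln\frac{36\lambda}\delta\Big\rceil,\quad J=\Big\lceil\frac{8\lambda}r\Big\rceil,\quad N=Jr,\quad\varepsilon=\frac{\delta}{32N(N+1)^{2r}}.\tag{3.1}$$

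*A Gaussian posterior mean.* Let $E$ be the Euclidean space of functions with mean zero in $\mathbb L^2(\mu)$, with norm $|\cdot|$. Put $u_\theta=p_\theta-1\in E$. Let $G$ be a standard Gaussian vector in $E$ and let $g$ be the density of $\sigma G$. The posterior mean of $f_\theta$ given $u_\theta+\sigma G=y$ is
$$F(y)=\sum_\theta w_\theta(y)f_\theta,\qquad w_\theta(y)=\frac{\pi_\theta\,g(y-u_\theta)}{\sum_{\theta'}\pi_{\theta'}\,g(y-u_{\theta'})}.\tag{3.2}$$

*A statistic.* For $v\in\mathcal V$, let $e_v\in E$ be the vector with $\langle e_v,h\rangle=h(v)$ for all $h\in E$. Let $\partial_v$ be the derivative in the direction $e_v$. For a finite list $z=(v_1,\dots,v_j)$, define
$$D_z=\prod_{i=1}^j(\mathrm{Id}+\lambda^{-1}\partial_{v_i}),\qquad U(z)=D_z(F*g)(0).\tag{3.3}$$

*Sampling times.* For $h\ge1$, let $k_h$ be the smallest positive integer with $16\gamma\exp(-\kappa k_h^b)\le\varepsilon^{2^h}$. Set
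$$t_1=1,\qquad t_{i+1}=t_i+k_{h(i)},\tag{3.4}$$
where $2^{h(i)-1}$ is the largest power of two dividing $i$.

*The estimator.* Divide $V_{t_1},\dots,V_{t_N}$ into $J$ groups of size $r$. Independently of the data, draw independent Poisson variables $K_1,\dots,K_J$ with mean $\lambda/J$. If some $K_j$ exceeds $r$, put $\tilde f_\pi=0$. Otherwise let $Z$ list the first $K_j$ observations of group $j$, for all $j$, and let $\tilde f_\pi$ be the projection of $U(Z)$ on the unit ball of $\mathcal H$.

### 3.3. Results

**Theorem 3.1.** *Suppose that (A1) and (A2) hold. There is a constant $C$, depending only on $(\gamma,\kappa,b)$, with the following property. Let $m\ge1$, $\delta\in[e^{-m},1]$ and*
$$n\ge C\big(B^2m\ln^3(3Bm/\delta)\big)^{1/b}.\tag{3.5}$$
*Then, for every estimator $\hat f$ based on $m$ observations, there is an estimator $\tilde f$ based on $V_1,\dots,V_n$, with $\|\tilde f\|\le M$, such that*
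$$\mathbb E_Q\|\tilde f-f_\theta\|^2\le r_m(\hat f,\theta)+\delta M^2\qquad\text{for all }\theta\in\Theta\text{ and all }Q\in\mathcal Q_b(\theta).$$

Taking $\delta=m^{-2}$, we get a constant $c=c(\gamma,\kappa,b)>0$ such that, for $n\ge3$,
$$R_n\le R_n^{(b)}\le R_m+\frac{M^2}{m^2}\qquad\text{whenever }m=\Big\lfloor\frac{c\,n^b}{B^2\ln^3n}\Big\rfloor\ge1.\tag{3.6}$$
The estimator $\tilde f$ depends on $\hat f$, on the model and on $(\gamma,\kappa,b)$. We make no claim about its computational cost.

The next theorem shows that the power $n^b$ in (3.6) cannot be increased.

**Theorem 3.2.** *There is a model satisfying (A1) with $B=2$ and (A2), with $f_\theta\in[-1,1]$, such that, for every $\gamma\ge1$, $\kappa>0$, $b\in(0,1]$ and $n\ge3$,*
$$R_n\le\frac Cn,\qquad R_n^{(b)}\ge\frac{c}{n^b\ln^2n}.$$
*Here $C$ is an absolute constant and $c>0$ depends only on $(\kappa,b)$.*

If (2.1) is imposed on the $\beta$-mixing coefficients instead, subsampling gives the risk $O((\ln n)^{1/b}/n)$ in this model. The two notions of mixing therefore lead to different minimax exponents for every $b<1$. Moreover, the model does not depend on $b$, so no polynomial rate is attainable in it under a polynomial bound $\alpha_k\le\gamma k^{-a}$.

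Unlike for $\beta$-mixing, some restriction on the model is needed even under exponential decay.

**Proposition 3.1.** *For every $n\ge2$ and $\eta>0$, there is a model satisfying (A2), with $f_\theta\in\{0,1\}$, such that $R_2\le\eta$ and $R_n^{(1)}\ge1/5$.*

## 4. Applications

In this section $b=1$.

### 4.1. Linear inverse problems with an arbitrary kernel

Let $K$ be a known Markov kernel from $[0,1]$ to any measurable space. Suppose that $V_t$ has the law
$$P_f=\int_0^1K(x,\cdot)f(x)\,dx,$$
where $f$ is an unknown density. The parameter and the target are both $f$, and $\mathcal H=\mathbb L^2([0,1])$. Here the densities are allowed to vanish.

**Theorem 4.1.** *Let $\mathcal F$ be a set of densities bounded by $B\ge2$ and totally bounded in $\mathbb L^1([0,1])$. Let $m\ge1$ be as in (3.6). For every estimator $\hat f$ based on $m$ observations, there is an estimator $\tilde f$ based on $V_1,\dots,V_n$ such that*
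$$\mathbb E_Q\|\tilde f-f\|_2^2\le4\,r_m\Big(\hat f,\frac{1+f}2\Big)+\frac{4B}{m^2}\qquad\text{for all }f\in\mathcal F,\ Q\in\mathcal Q_1(f).$$
*In particular, if $\mathcal F$ is convex and contains the constant $1$, then $R_n^{(1)}\le4R_m+4Bm^{-2}$.*

The last statement applies to the densities bounded by $B$ in any Besov ball of positive smoothness that contains $1$. It covers deconvolution, $V_t=X_t+\epsilon_t$, and the GARCH-type model, $V_t=\sigma_t^2Z_t$, with any known noise law.

In comparison with Theorems 4.1 and 4.2 of Chesneau (2013), nothing is assumed about the form of the noise law or about joint densities, and the i.i.d. rate need not even be known. Where those theorems apply, they give a smaller power of the logarithm and an explicit estimator.

### 4.2. Nonlinear problems with Gaussian noise

If only the exponent of the rate matters, (A1) can be weakened to a moment condition.

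**Theorem 4.2.** *Suppose that (A2) holds and that $\sup_\theta\int(p_\theta^k+p_\theta^{-k})\,d\mu<\infty$ for every $k\ge1$. Fix $\eta\in(0,1)$ and put $m=\lfloor n^{1-\eta}\rfloor$. For $n$ large enough, and for every estimator $\hat f$ based on $m$ observations, there is an estimator $\tilde f$ based on $V_1,\dots,V_n$ such that*
$$\mathbb E_Q\|\tilde f-f_\theta\|^2\le r_m(\hat f,\theta)+9M^2n^{-2}\qquad\text{for all }\theta\in\Theta,\ Q\in\mathcal Q_1(\theta).$$

For instance, let each observation be a curve
$$dV_t(x)=\mathcal G(f)(x)\,dx+dW_t(x),\qquad x\in[0,1].$$
Here $W_t$ is a Brownian motion, $f$ lies in a bounded subset $\mathcal F$ of $\mathbb L^2$, and $\mathcal G$ is any map, linear or not, with $\mathcal G(\mathcal F)$ relatively compact in $\mathbb L^2$. With $\mu$ the Wiener measure, we have
$$\int p_f^k\,d\mu=e^{k(k-1)\|\mathcal G(f)\|_2^2/2}\quad(k\in\mathbb Z),\qquad\|p_f-p_{f'}\|_1\le\|\mathcal G(f)-\mathcal G(f')\|_2.$$
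So Theorem 4.2 applies. An i.i.d. rate $n^{-a}$ with $a\le1$ yields the rate $n^{-a+o(1)}$ for exponentially $\alpha$-mixing sequences of curves.

## Conclusion

For squared Hilbert loss, bounded targets and models satisfying (A1) and (A2), exponential $\alpha$-mixing costs at most a factor $\ln^3n$ in the sample size and a negligible additive term. Every stretched exponential rate can cost a power of $n$. We do not know the optimal power of the logarithm, whether the lower bound in (A1) can be removed in general, or whether the transfer holds for all metric losses.

## 5. Proofs

### 5.1. Intermediary results

Throughout this subsection we are in the setting of Subsection 3.2, and (A1) holds. The risk of $F$ in the Gaussian model is denoted by
$$r^G(\theta)=\mathbb E\|F(u_\theta+\sigma G)-f_\theta\|^2.$$

**Proposition 5.1.** *For every $\varphi:\mathcal V^m\to\mathcal H$, we have $\sum_\theta\pi_\theta r^G(\theta)\le\sum_\theta\pi_\theta r_m(\varphi,\theta)$.*

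**Proof of Proposition 5.1.** By convexity we may assume that $\varphi$ is symmetric. Consider the polynomial
$$S(u)=\int\varphi\,(1+u)^{\otimes m}\,d\mu^{\otimes m},\qquad u\in E.$$
Fix $\theta$ and write the Hoeffding decomposition $\varphi(v)=\sum_{A\subset\{1,\dots,m\}}\varphi_{|A|}(v_A)$, where $\varphi_d$ is symmetric and $P_\theta$-centered in each of its $d$ variables. Then $\varphi_0=S(u_\theta)$ and
$$r_m(\varphi,\theta)=\|S(u_\theta)-f_\theta\|^2+\sum_{d=1}^m\binom md\int\|\varphi_d\|^2dP_\theta^{\otimes d}.\tag{5.1}$$
For $h\in E$, we have $S(u_\theta+h)=\sum_d\binom md\int\varphi_d\,h^{\otimes d}\,d\mu^{\otimes d}$. Since $\mu\le BP_\theta$ and $d!\binom md\le m^d$, the Hilbert–Schmidt norms of the derivatives satisfy
$$\frac{\sigma^{2d}}{d!}\|\nabla^dS(u_\theta)\|_{HS}^2\le\sigma^{2d}d!\binom md^2\int\|\varphi_d\|^2d\mu^{\otimes d}\le(\sigma^2mB)^d\binom md\int\|\varphi_d\|^2dP_\theta^{\otimes d}.$$
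Now $\sigma^2mB=1$. By (5.1), the estimator $\hat S$ of Lemma 5.1 has Gaussian risk at most $r_m(\varphi,\theta)$ at every $\theta$. The posterior mean $F$ minimizes the $\pi$-average of the Gaussian risk, and the claim follows. $\square$

The next proposition is the central step. Its bounds do not depend on the size of $\mathcal V$ or of the support of $\pi$.

**Proposition 5.2.** *Fix $\theta$ and $s\in[0,1]$. Let $\Pi_s$ be a list of independent draws from $P_\theta$, whose length is an independent Poisson variable with mean $s\lambda$.*

*(a) We have $\mathbb E\|U(\Pi_1)-f_\theta\|^2\le r^G(\theta)$.*

*(b) For every $j\ge0$, the function $z\mapsto\mathbb E\|U(z,\Pi_s)-f_\theta\|^2$ on $\mathcal V^j$ has $\|\cdot\|_*$-norm at most $4(j+1)^{2j}$.*

**Proof of Proposition 5.2.** Write $u=u_\theta$ and $\bar F=F-f_\theta$.

*Derivatives of $F$.* From (3.2),
$$\partial_vw_{\theta'}=\sigma^{-2}w_{\theta'}\sum_{\theta''}w_{\theta''}\big(p_{\theta'}(v)-p_{\theta''}(v)\big).$$
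Let $\theta_0,\theta_1,\dots$ be independent with law $w(y)$. Induction on $d$ gives
$$\partial_{v_1}\cdots\partial_{v_d}F(y)=\sigma^{-2d}\,\mathbb E\Big[f_{\theta_0}\prod_{k=1}^d\sum_{i=0}^{k-1}\big(p_{\theta_i}(v_k)-p_{\theta_k}(v_k)\big)\Big].$$
The $k$-th factor is a function of $v_k$ alone and is bounded by $kB$. As a function of $(v_1,\dots,v_d)$, this derivative therefore has $\|\cdot\|_*$-norm at most $d!(B/\sigma^2)^d\le d!\lambda^d$. Expanding $D_z$, we obtain, for every $y\in E$,
$$\|z\mapsto D_z\bar F(y)\|_*\le2+\sum_{d=1}^j\binom jdd!\le2(j+1)^j.\tag{5.2}$$

*A second moment formula.* Let $(X,X')$ be a centered Gaussian vector in $E\times E$ with characteristic function
$$\exp\Big(-\frac{\sigma^2}2\big(|\xi|^2+|\xi'|^2\big)-\frac s\lambda\int\xi\xi'\,dP_\theta\Big).$$
Since $p_\theta\le B$ and $B/\lambda=\sigma^2/2$, this vector exists and has a density $g_s$. Both $X$ and $X'$ have the law of $\sigma G$. We claim that
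$$\mathbb E\|U(z,\Pi_s)-f_\theta\|^2=\mathbb E\big\langle D_z\bar F(su+X),\,D_z\bar F(su+X')\big\rangle.\tag{5.3}$$

The operator $\mathrm{Id}+\lambda^{-1}\partial_v$ multiplies $e^{\mathrm i\langle\xi,x\rangle}$ by $1+\mathrm i\xi(v)/\lambda$. The Poisson generating function gives
$$\mathbb E\prod_{v\in\Pi_s}\Big(1+\frac{\mathrm i\xi(v)}\lambda\Big)\Big(1+\frac{\mathrm i\xi'(v)}\lambda\Big)=\exp\Big(\mathrm is\langle u,\xi+\xi'\rangle-\frac s\lambda\int\xi\xi'\,dP_\theta\Big).$$
For real $a,a'$ we have $|1+\mathrm ia||1+\mathrm ia'|\le1+(a^2+a'^2)/2$. Hence the expected modulus of this product is at most $\exp(\sigma^2(|\xi|^2+|\xi'|^2)/4)$. We may therefore exchange expectation and Fourier inversion, which yields
$$\mathbb E\big[D_zD_{\Pi_s}g(x)\;D_zD_{\Pi_s}g(x')\big]=(D_z\otimes D_z)g_s(x+su,x'+su).\tag{5.4}$$

On the diagonal $x=x'$, the right-hand side is a polynomial times a Gaussian function, so its square root is integrable. By Minkowski's inequality, $\mathbb E(\int|D_zD_{\Pi_s}g|)^2<\infty$. Moreover, $D_zD_{\Pi_s}$ leaves constants unchanged, so
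$$U(z,\Pi_s)-f_\theta=\int\bar F(-x)\,D_zD_{\Pi_s}g(x)\,dx.$$
As $\bar F$ is bounded, Fubini's theorem applies to the squared norm of this integral. We insert (5.4) and integrate by parts, which is allowed because all derivatives of $F$ are bounded. Since $g_s$ is even, this gives (5.3).

*Conclusion.* For (a), take $z$ empty and $s=1$ in (5.3), and apply the Cauchy–Schwarz inequality. For (b), apply (5.2) to both factors in (5.3) for each value of $(X,X')$, and average. $\square$

**Proposition 5.3.** *Let $(V_t)$ satisfy (2.1) and let $A\subset\{1,\dots,N\}$ be nonempty. If $|g_i|\le1$ and $\mathbb Eg_i(V_1)=0$ for all $i\in A$, then*
$$\Big|\mathbb E\prod_{i\in A}g_i(V_{t_i})\Big|\le\frac12\varepsilon^{|A|}.$$
*Moreover, $t_N\le n$ under (3.5), if $C$ is large enough.*

**Proof of Proposition 5.3.** We argue by induction on $|A|$. The expectation vanishes if $|A|=1$. Otherwise, consider the smallest dyadic block $\{a2^h+1,\dots,(a+1)2^h\}$ containing $A$. Its two halves split $A$ into two nonempty sets, whose sampling times are at least $k_h$ apart. Since $2^h\ge|A|$, the induction hypothesis and Lemma 5.2(a) bound the absolute value of the expectation by
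$$\tfrac14\varepsilon^{|A|}+4\alpha_{k_h}\le\tfrac14\varepsilon^{|A|}+\tfrac14\varepsilon^{2^h}\le\tfrac12\varepsilon^{|A|}.$$

For the second claim, let $H=\lceil\log_2N\rceil$ and $\ell=\ln(3Bm/\delta)$. Below, $C'$ denotes constants depending only on $(\gamma,\kappa,b)$. We have $k_h\le C'(2^h\ln(1/\varepsilon))^{1/b}$, so
$$t_N\le1+\sum_{h=1}^H2^{H-h}k_h\le C'H\big(N\ln(1/\varepsilon)\big)^{1/b}.$$
By (3.1) and $\delta\ge e^{-m}$, we have $N\le8\lambda+r\le C'B^2m$, $H\le C'\ell$ and $\ln(1/\varepsilon)\le C'\ell^2$. Thus $t_N\le C'(B^2m\ell^3)^{1/b}$. $\square$

**Proposition 5.4.** *For all $\theta$ and all $Q\in\mathcal Q_b(\theta)$, we have $\mathbb E_Q\|\tilde f_\pi-f_\theta\|^2\le r^G(\theta)+3\delta/4$.*

**Proof of Proposition 5.4.** Write $P=P_\theta$, $W_i=V_{t_i}$ and $q=\lambda/J\le r/8$.

For the analysis only, extend each group beyond its $r$ observations by an infinite sequence of auxiliary independent draws from $P$. The list $Z$ of the first $K_j$ elements of each group is then always defined. Put
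$$\Lambda(x)=\mathbb E\big[\|U(Z)-f_\theta\|^2\mid(W_1,\dots,W_N)=x\big],\qquad x\in\mathcal V^N,$$
where the expectation is over the $K_j$ and the auxiliary draws.

If the $W_i$ are independent with law $P$, then $Z$ has the law of $\Pi_1$. So Proposition 5.2(a) gives
$$\int\Lambda\,dP^{\otimes N}\le r^G(\theta).\tag{5.5}$$
In particular $\Lambda$ is finite, because $P$ has full support. Next, $\mathbb P(K_j>r)\le(eq/r)^r\le e^{-r}$ and $Je^{-r}\le\delta/4$. Projection on the unit ball does not increase the distance to $f_\theta$, so
$$\mathbb E_Q\|\tilde f_\pi-f_\theta\|^2\le\mathbb E_Q\Lambda(W)+\delta/4.\tag{5.6}$$

*Expansion around independence.* Write the point mass at $W_i$ as $P+(\boldsymbol\delta_{W_i}-P)$ and expand the tensor product over $i$. This gives
$$\mathbb E_Q\Lambda(W)=\int\Lambda\,dP^{\otimes N}+\sum_{A\ne\emptyset}\int\Lambda_A\,d\nu_A,\qquad\nu_A=\mathbb E_Q\bigotimes_{i\in A}(\boldsymbol\delta_{W_i}-P).\tag{5.7}$$
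Here $\Lambda_A$ is obtained from $\Lambda$ by integrating the variables outside $A$ against $P$. Centering at most doubles a supremum norm, so Proposition 5.3 yields
$$\Big|\int\Lambda_A\,d\nu_A\Big|\le(2\varepsilon)^{|A|}\|\Lambda_A\|_*.\tag{5.8}$$

*Upper bound for $\|\Lambda_A\|_*$.* The function $\Lambda_A$ is the expectation of $\|U(Z)-f_\theta\|^2$ when the entries indexed by $A$ are fixed and all other entries are independent draws from $P$. Call a group *marked* if it contains an index of $A$. There are at most $|A|$ marked groups.

Realize $K_j$ as the number of points in $[0,q]$ of a Poisson process with unit rate. In each marked group, stop this process at the time $\tau_j$ equal to the minimum of $q$ and its $r$-th arrival time. Condition on the stopped processes. They determine $\min(K_j,r)$. By the strong Markov property, the excesses $K_j-\min(K_j,r)$ are independent Poisson variables with means $q-\tau_j$.

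Let $z$ list the first $\min(K_j,r)$ entries of the marked groups. Its length is at most $\min(N,r|A|)$, and it contains every entry of $Z$ indexed by $A$. The rest of $Z$ is independent of $z$ and has the law of $\Pi_s$, where
$$s=1-\lambda^{-1}\sum_{j\text{ marked}}\tau_j\in[0,1].$$
Since $U$ is symmetric, Proposition 5.2(b) applies. The conditional expected loss, as a function of $z$, has norm at most $4(N+1)^{2r|A|}$. We integrate the entries of $z$ not indexed by $A$ and then average over the stopped processes. This gives
$$\|\Lambda_A\|_*\le4(N+1)^{2r|A|}.$$

*Conclusion.* By (5.8) and (3.1), the sum in (5.7) is at most
$$4\big[(1+2\varepsilon(N+1)^{2r})^N-1\big]\le4(e^{\delta/16}-1)\le\delta/2.$$
Together with (5.5) and (5.6), this proves the proposition. $\square$

### 5.2. Proof of Theorem 3.1

By scaling and projection, we may assume that $M=1$ and $\|\hat f\|\le1$.

*Reduction to a finite sample space.* Take a finite net provided by (A2) and approximate its elements by simple functions. Since conditional expectation contracts $\mathbb L^1$, this gives a finite partition $\mathcal C$ of $\mathcal V$ such that $\bar p_\theta=\mathbb E_\mu(p_\theta\mid\mathcal C)$ satisfies
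$$\|p_\theta-\bar p_\theta\|_1\le\delta/(8m)\qquad\text{for all }\theta.$$
We discard the cells of measure zero. The densities $\bar p_\theta$ satisfy (A1) on the set of cells. Under $Q\in\mathcal Q_b(\theta)$, the sequence of cells containing the $V_t$ has marginal density $\bar p_\theta$ and satisfies (2.1).

Let $\varphi=\mathbb E_{\mu^{\otimes m}}(\hat f\mid\mathcal C^{\otimes m})$. The loss is at most $4$, so Jensen's inequality gives
$$r_m(\varphi,\theta)\le\int\|\hat f-f_\theta\|^2\,\bar p_\theta^{\otimes m}\,d\mu^{\otimes m}\le r_m(\hat f,\theta)+\delta/4.\tag{5.9}$$

*Removal of the prior.* Let $\mathcal T$ be the set of maps from $\mathcal C^n$ to the unit ball of $\mathcal H$. It is convex and weakly compact. For $Q\in\mathcal Q_b(\theta)$, the function
$$\Phi_{\theta,Q}(T)=\mathbb E_Q\|T-f_\theta\|^2-r_m(\varphi,\theta)$$
is convex and weakly lower semicontinuous on $\mathcal T$.

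Consider a finitely supported probability on pairs $(\theta,Q)$, and let $\pi$ be its first marginal. By Proposition 5.3, $\tilde f_\pi$ uses only the first $n$ observations. Averaging it over $K_1,\dots,K_J$ gives an element $T\in\mathcal T$ whose risk is no larger. By Propositions 5.4 and 5.1, the average of $\Phi_{\theta,Q}(T)$ is at most $3\delta/4$.

Lemma 5.3 now provides a single $\tilde f\in\mathcal T$ with $\Phi_{\theta,Q}(\tilde f)\le3\delta/4$ for all $(\theta,Q)$. We conclude with (5.9). $\square$

### 5.3. Proof of Theorem 3.2

Let $\mu$ be the uniform law on $\mathcal V=\{-1,1\}^{\mathbb N}$ and let $\Theta=\{1,2,\dots\}$. Put
$$a_i=\ln(i+15),\qquad\omega_i=\frac1{2\ln a_i},\qquad p_i(v)=1+\omega_iv_i,\qquad f_i=(-1)^i\frac{\omega_i}{\sqrt{a_i}}.$$
Since $\omega_i\le1/2$ and $\omega_i\to0$, (A1) holds with $B=2$, and (A2) holds.

*Independent data.* Let $I_n=\{j:n\omega_j^2\ge32a_j\}$ and let $\bar V_j$ be the empirical mean of coordinate $j$. Return $f_j$ for the first $j\in I_n$ with $\bar V_j>\omega_j/2$, and return $0$ if there is none.

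For $j\in I_n$ we have $a_j\le n$, so $\omega_j\ge1/(2\ln n)$. By Hoeffding's inequality, the probability that $|\bar V_j-\mathbb E\bar V_j|\ge\omega_j/2$ for some $j\in I_n$ is at most
$$2\sum_{j\in I_n}e^{-n\omega_j^2/8}\le2\sum_{j\in I_n}e^{-2a_j}e^{-n\omega_j^2/16}\le e^{-n/(64\ln^2n)}.$$
Outside this event, the squared error is zero if the true index $i$ belongs to $I_n$, and is $f_i^2<32/n$ otherwise. Hence $R_n\le C/n$.

*A mixing process with long runs.* To each finite interval $I\subset\mathbb Z$, attach an independent Poisson variable $N_I$ with mean $c_0e^{-A|I|^b}$. The constant $A$ is so large that
$$l^2\exp\big(-A(1-2^{-b})l^b\big)\le e^{-2\kappa l^b}\qquad\text{for all }l\ge1,\tag{5.10}$$
and $c_0$ is defined by $c_0\sum_{l\ge1}le^{-Al^b}=\ln2$. Set $\chi_t=1$ if $N_I>0$ for some $I$ containing $t$, and $\chi_t=-1$ otherwise. This process is stationary, $\mathbb P(\chi_t=1)=1/2$, and
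$$q_n:=\mathbb P(\chi_1=\dots=\chi_n=1)\ge\mathbb P(N_{[1,n]}>0)\ge ce^{-An^b}.\tag{5.11}$$
We claim that
$$\rho\big((\chi_t)_{t\le0},(\chi_t)_{t\ge k}\big)\le e^{-\kappa k^b}.\tag{5.12}$$

The intervals meeting both half-lines are $[1-x,k-1+y]$ with $x,y\ge1$. Denote their variables by $N_{xy}$. By Poisson splitting, we may write
$$N_{[1-x,0]}=\sum_{y\ge1}N'_{xy},\qquad N_{[k,k-1+y]}=\sum_{x\ge1}N''_{xy}.$$
The summands are independent Poisson variables carrying the fractions $1/(y(y+1))$ and $1/(x(x+1))$ of the respective means.

The past is a function of the sums $N_{xy}+N'_{xy}$, and the future is a function of the sums $N_{xy}+N''_{xy}$, together with two disjoint families of other variables $N_I$. By Lemma 5.2(b), it is enough to bound $\rho(N_{xy}+N'_{xy},N_{xy}+N''_{xy})$ for each $(x,y)$. By symmetry we assume $x\le y$. Since $N''_{xy}$ is independent of $(N_{xy},N'_{xy})$, this correlation is at most $\rho(N_{xy}+N'_{xy},N_{xy})$.

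Let $d=1+\lfloor\mathbb EN'_{xy}/\mathbb EN_{xy}\rfloor$. We can write $N_{xy}+N'_{xy}$ as a sum of $d$ i.i.d. variables, one of which is $N_{xy}$, plus an independent remainder. For a centered function of this sum, the conditional expectations given each of the $d$ variables are orthogonal and have equal norms. Bessel's inequality therefore gives $\rho^2\le1/d$ (compare Dembo et al. (2001)).

The length $l=x+y+k-1$ is at least $\max(2x,y+1,k)$. By (5.10),
$$\frac1d\le y(y+1)e^{-A(l^b-x^b)}\le e^{-2\kappa k^b}.$$
This proves (5.12).

*Lower bound.* For the parameter $i$, let $X^{(i)}_t=1$ for all $t$, and let $X^{(j)}$, $j\ne i$, be independent copies of $\chi$. Set $V_t=(X_t^{(j)}\zeta_t^{(j)})_{j\ge1}$, where the $\zeta_t^{(j)}$ are independent signs with means $\omega_j$. The marginal density of this process is $p_i$. It satisfies (2.1) by (5.12) and Lemma 5.2(b).

Put $D=2\lceil1/q_n\rceil$ and draw $i$ uniformly from $\{1,\dots,D\}$. Revealing all $X_t^{(j)}$ with $1\le t\le n$ can only decrease the Bayes risk. The posterior is then uniform on
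$$\mathcal S=\{j\le D:X_1^{(j)}=\dots=X_n^{(j)}=1\}.$$
The Bayes risk is $\frac12\mathbb E(f_i-f_{i'})^2$, where $i'$ is a fresh uniform draw from $\mathcal S$.

Let $L$ and $L'$ count the elements of $\mathcal S\setminus\{i\}$ with the same parity as $i$ and with the opposite parity. They are independent binomial variables, with $\mathbb EL\le2$ and $\mathbb P(L'\ge1)\ge1-e^{-1}$. By Jensen's inequality, $i$ and $i'$ have opposite parities with probability
$$\mathbb E\frac{L'}{1+L+L'}\ge(1-e^{-1})\,\mathbb E\frac1{2+L}\ge\frac18.$$
In that case $|f_i-f_{i'}|\ge2|f_D|$. Hence $R_n^{(b)}\ge f_D^2/4$. Finally, (5.11) gives $a_D=O(n^b)$, so $f_D^2\ge cn^{-b}(\ln n)^{-2}$. $\square$

### 5.4. Proof of Proposition 3.1

Put $\tau=e^{-\kappa n}/(4n)$. On $\mathbb R^d$, consider the law $\mathcal N(0,I)$ with target $0$, and the laws $\mathcal N(a,(1-\tau)I)$ with $\tau d/2\le|a|^2\le2\tau d$ and target $1$. This family is compact in total variation.

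For two independent observations, $\langle V_1,V_2\rangle$ has variance at most $2d$. Its mean is $0$ in the first case and at least $\tau d/2$ in the second. Chebyshev's inequality gives $R_2\le32/(\tau^2d)$.

Now let the $d$ coordinates be independent centered stationary Gaussian processes with variance $1$, covariance $\tau$ at lags $1,\dots,n-1$, and covariance zero at larger lags. Their covariance operator is within $2n\tau$ of the identity, so such processes exist. By Lemma 5.2(c),
$$\alpha_k\le\frac{2n\tau}{1-2n\tau}\le e^{-\kappa n},$$
and $\alpha_k=0$ for $k\ge n$. Thus (2.1) holds with $b=1$, and the marginal is $\mathcal N(0,I)$.

The law of $(V_1,\dots,V_n)$ is exactly the mixture of $\mathcal N(a,(1-\tau)I)^{\otimes n}$ over $a\sim\mathcal N(0,\tau I)$. As $d\to\infty$, this $a$ satisfies the constraint with probability tending to one. So an admissible law with target $0$ is within $o(1)$ in total variation of a mixture of admissible laws with target $1$. Since $T^2+(T-1)^2\ge1/2$ for all real $T$, we get $R_n^{(1)}\ge1/4-o(1)$. It remains to take $d$ large. $\square$

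### 5.5. Proof of Theorem 4.1

Let $\mu=P_1$. If $X$ is uniform on $[0,1]$ and $V\sim K(X,\cdot)$, then $dP_f/d\mu=\mathbb E(f(X)\mid V=\cdot)$. Conditional expectation preserves bounds and contracts $\mathbb L^1$. Hence the laws $P_{(1+f)/2}$, $f\in\mathcal F$, satisfy (A1) and (A2). We give them the targets $(1+f)/2$, for which $M^2\le B$.

Independently for each $t$, replace $V_t$ with probability $1/2$ by a draw from $\mu$. The new process has marginal $P_{(1+f)/2}$, and it satisfies (2.1) by Lemma 5.2(d). Apply to it the estimator $T$ given by Theorem 3.1 with $\delta=m^{-2}$. Then $2T-1$ satisfies the stated bound, and so does its average over the auxiliary randomness. $\square$

### 5.6. Proof of Theorem 4.2

We may assume $\|\hat f\|\le M$. Let $B=n^{\eta/4}$. Truncate $p_\theta$ to the range $[2/B,B/2]$ and normalize, to obtain a density $p'_\theta$. By Markov's inequality with $k$ large, truncation changes $p_\theta$ by at most $n^{-3}$ in $\mathbb L^1$, uniformly in $\theta$, for $n$ large. The densities $p'_\theta$ then satisfy (A1) and (A2), and $\|p_\theta-p'_\theta\|_1\le2n^{-3}$. Condition (3.5) holds with $\delta=n^{-2}$ for $n$ large. Let $\tilde f$ be given by Theorem 3.1 for the model $(p'_\theta,f_\theta)$.

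Fix $\theta$ and $Q\in\mathcal Q_1(\theta)$. Independently for each $t$, keep $V_t$ with probability $\min(1,p'_\theta/p_\theta)(V_t)$, and otherwise redraw it from the normalized density $(p'_\theta-p_\theta)_+$. The new process has marginal density $p'_\theta$ and satisfies (2.1) by Lemma 5.2(d). Each observation is changed with probability at most $n^{-3}$.

Passing from one model to the other therefore changes the risk of $\tilde f$ by at most $4M^2n^{-2}$, and likewise the i.i.d. risk of $\hat f$. Adding $\delta M^2$ gives the result. $\square$

### Key lemmas

We collect here the classical facts used above.

**Lemma 5.1** (Hermite expansion). *Let $S$ be a polynomial on a Euclidean space with values in $\mathcal H$, and let $\hat S=e^{-\sigma^2\Delta/2}S$, where $\Delta$ is the Laplacian. For $G$ standard Gaussian, every $u$ and every $f\in\mathcal H$,*
$$\mathbb E\|\hat S(u+\sigma G)-f\|^2=\|S(u)-f\|^2+\sum_{d\ge1}\frac{\sigma^{2d}}{d!}\|\nabla^dS(u)\|_{HS}^2.$$

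Indeed, $e^{-\sigma^2\Delta/2}$ maps the monomials in the Taylor expansion of $S$ at $u$ to the corresponding Hermite polynomials, which are orthogonal.

**Lemma 5.2** (see Bradley (2007), Vol. 1).

*(a) (Ibragimov (1962)). If $X$ and $Y$ are bounded by $1$ and are functions of $(V_s)_{s\le t}$ and $(V_s)_{s\ge t+k}$ respectively, then $|\mathrm{Cov}(X,Y)|\le4\alpha_k$.*

*(b) (Csáki and Fischer (1963)). For countably many independent pairs $(X_j,Y_j)$, we have $\rho((X_j)_j,(Y_j)_j)=\sup_j\rho(X_j,Y_j)$.*

*(c) (Kolmogorov and Rozanov (1960)). For jointly Gaussian families, the maximal correlation equals the supremum of the correlations between linear combinations.*

*(d) If $(\zeta_t)$ is i.i.d. and independent of $(V_t)$, and $\Psi$ is measurable, then the $\alpha$-mixing coefficients of $(\Psi(V_t,\zeta_t))$ are at most those of $(V_t)$.*

**Lemma 5.3** (Fan (1953)). *Consider a family of real, convex, lower semicontinuous functions on a compact convex set. If every finite convex combination of them has minimum at most $a$, then there is a point at which all of them are at most $a$.*
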